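# A short proof of BIC consistency for stable, faithful networks of linear dynamic systems

Claude

*Autonomous unpublished manuscript*

***Abstract*— Score-and-search methods reconstruct a dynamic network by maximizing a penalized likelihood over graphs. A theorem of Biparva and Materassi says that, for a faithful linear network driven by white noise, the Bayesian Information Criterion (BIC) is asymptotically maximized by the true graph and only by graphs equivalent to it. This article gives a short, self-contained proof, for the Gaussian likelihood and stable networks without algebraic loops. It rests on Gram–Schmidt orthogonalization and on paths with at most two edges. For the population score, on which the original argument is carried out, arbitrary stable rational transfer functions are allowed. The same proof covers the score computed from $M$ samples, if the noise is independent with bounded fourth moments and the fitted transfer functions have bounded order and poles bounded away from the unit circle. The true graph is then optimal up to $O_P(1/M)$, and exactly optimal with probability tending to one if the numerators are free. Examples show that these restrictions on the fitted models cannot simply be dropped.**

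## I. Introduction

Recovering the interconnection structure of a dynamic network from its outputs is a basic task in system identification. With direct feedthroughs, different structures can generate the same outputs, so the target is an equivalence class of graphs. Biparva and Materassi [1] proposed to find this class by maximizing the BIC score. Their main result, Theorems 2 and 3 of [1], says that under faithfulness the true graph asymptotically maximizes the score and every maximizer is equivalent to it.

The argument in [1] follows [2, Theorem 18.2], and replaces the likelihood by a sum of information rates. It then relies on three substantial results: that d-separation implies Wiener separation [3], the construction of a graph from an ordering and a list of independences [4], and the characterization of Markov equivalence [5]. For independent observations, the usual treatment adds Haughton's asymptotic theorem [6] and Chickering's edge reversal theorem [7]. Raskutti and Uhler [8] isolated the graphical step: under faithfulness, the orderings with the sparsest regressions give the true class.

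The closest recent work is by Reale et al. They prove consistency for Gaussian autoregressions of fixed lag order through the sparsest-representation condition of [8] (see [9, Proposition 1]). They also give a direct determinant argument for a bivariate model [10, proof of Theorem 2]. Both use a finite window of regressors. Rational transfer functions have infinite memory, and the poles on a superfluous edge are not identifiable. For ARMA models, this last difficulty has been treated by special reparametrizations [11].

The contribution of this article is a proof for rational networks that invokes none of these results. Both theorems of [1] are read off one inequality, (7) below. For the population score, this takes only Pythagoras' theorem, a Gram determinant and a short lemma on colliders. One covariance estimate extends the proof to data, with no analysis of parameter estimates.

Several ideas are borrowed. Lemma 1 adapts [8, Lemma 2.2], here without any Markov property. The Gram determinant is used as in [10]. Bounding a likelihood ratio without identifiability by normalizing the direction of departure is in the spirit of [12]. The expansion used for exact ties in Theorem 2 is the characteristic imset of [13].

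Section II introduces the models and Section III the problem. Section IV collects the graphical notions. Section V contains the proofs, and Section VI shows why the restrictions on the fitted models are there.

## II. Generative class of models

Transfer functions are real, rational and proper. They are *stable* if their poles lie in $|z|<1$.

**Definition 1** (Stable LDIM with static excitation). *A Linear Dynamic Influence Model (LDIM) is a system*
$$y=H^*(z)y+e,\qquad y=(y_1,\dots,y_n)^T .$$
*Throughout, $e$ is zero-mean white noise with diagonal positive definite covariance, $H^*$ and $(I-H^*)^{-1}$ are stable, and there are no algebraic loops.*

Stability is left implicit in [1]. It has two consequences. First, $e(t)$ is orthogonal to $y(s)$ for $s<t$. Second, the spectral density $\Phi_y$ is bounded above and below by positive multiples of $I$. By Parseval's identity, for row vectors $f_k$,
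$$c\sum_{k\ge0}|f_k|^2\le \mathbb E\Big(\sum_{k\ge 0} f_k\,y(t-k)\Big)^2\le C\sum_{k\ge0}|f_k|^2. \tag{1}$$
In particular, the coefficients of a causal Wiener filter are unique. Here and below, $c$ and $C$ are positive constants that may change from line to line.

We identify the multi-arrowed graphs of [1] with their hybrid graphs, which carry the same information.

**Definition 2** (Hybrid representation [1]). *A hybrid graph has past nodes $y_i^-$, standing for $\{y_i(s):s<t\}$, and present nodes $y_i(t)$. Every edge ends in a present node. The graph represents a transfer matrix $H$ if it contains*

- *the edge $y_i(t)\to y_j(t)$ whenever $H_{ji}(\infty)\neq0$;*
- *the edge $y_i^-\to y_j(t)$ whenever $H_{ji}-H_{ji}(\infty)\ne0$.*

*The perfect representation $G^*$ is the smallest graph that represents $H^*$.*

The absence of algebraic loops means that $G^*$ is acyclic. Feedback through delays is allowed, including $y_j^-\to y_j(t)$.

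A *candidate* is any acyclic hybrid graph $G$, and $\dim G$ is its number of edges. For each candidate we fix an *ordering* of its nodes in which the past nodes come first and all edges point forward.

## III. Problem statement

Example 1 of [1] shows that the outputs need not determine $G^*$. Thus only a class of graphs, defined in the next section, can be recovered.

**Problem.** Show that, as the number $M$ of observations grows, $G^*$ maximizes the BIC score among the candidates and every maximizer is equivalent to $G^*$.

## IV. Basic notions from graphical models

**Definition 3** (Colliders and equivalence). *A common neighbor $v$ of two nodes $a,b$ is a collider between them if $a\to v\leftarrow b$. It is unshielded if $a$ and $b$ are not adjacent. Two candidates are equivalent if they have the same skeleton (underlying undirected graph) and the same unshielded colliders.*

**Definition 4** (d-separation). *A path is active given a set $Z$ if each collider on it is in $Z$ or has a descendant in $Z$, and no other interior node is in $Z$. Two nodes are d-separated by $Z$ if no active path joins them.*

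The next definition merges Definitions 7–9 of [1].

**Definition 5** (Wiener separation and faithfulness). *Let $b$ be a present node, $a$ any other node, and $Z$ a set of present nodes containing neither. Project $b$ on the closed span of $a$, $Z$ and all past nodes. If every coefficient belonging to $a$ vanishes, then $a$ is Wiener-separated from $b$ by $Z$. The LDIM is faithful to $G^*$ if Wiener separation by $Z$ always implies d-separation by $Z$ in $G^*$.*

Applying Definition 4 to paths with one or two edges gives the only consequence of faithfulness that we need. It is a form of the restricted faithfulness used in [8].

> **(F)** If $a$ is Wiener-separated from $b$ by $Z$, then $a$ and $b$ are not adjacent in $G^*$. Moreover, a present common neighbor $v$ is a collider between them in $G^*$ if and only if $v\notin Z$.

Property (F) also follows if faithfulness is read with the other past nodes added to the d-separating set.

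## V. Main results

### A. Score definition

A *filter* is a row $f=\sum_{k\ge0}f_kz^{-k}$ of $n$ stable transfer functions. Let $\bar y(t)=y(t)$ for $t\ge1$ and $\bar y(t)=0$ otherwise. Define
$$\langle f,g\rangle=\mathbb E\big[(fy)(t)\,(gy)(t)\big],\qquad 
\langle f,g\rangle_M=\frac1M\sum_{t=1}^M (f\bar y)(t)\,(g\bar y)(t),$$
and write $\|f\|^2=\langle f,f\rangle$ and $\|f\|_M^2=\langle f,f\rangle_M$.

Let $\Theta$ be the set of stable transfer matrices available for fitting, with $H^*\in\Theta$. Write $r_j(H)$ for the $j$th row of $I-H$. We use the Gaussian likelihood with zero initial conditions and free noise variances.

If a candidate represents $H$, then $\det(I-H(\infty))=1$, so the map from data to residuals has unit Jacobian. Maximizing over the variances therefore turns the score in equation (1) of [1] into
$$
\begin{aligned}
BIC(G)&=-n(1+\ln2\pi)-L(G)-\lambda\dim G,\qquad \lambda=\frac{\ln M}{M},\\
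L(G)&=\inf\Big\{\sum_{j}\ln\|r_j(H)\|_M^2:\ H\in\Theta,\ G\text{ represents }H\Big\},
\end{aligned}\tag{2}
$$
where $\inf\emptyset=+\infty$.

In [1] the score is defined from data and analyzed through its population value, and neither $\Theta$ nor the noise distribution is specified. We treat both readings at once.

**Definition 6** (Population and sample settings).

- *(P) The set $\Theta$ is arbitrary, and $\langle\cdot,\cdot\rangle_M$ is replaced everywhere by $\langle\cdot,\cdot\rangle$.*
- *(S) The variables $e_j(t)$ are independent, with bounded fourth moments. For some $p$ and some $\rho<1$, all entries of all matrices in $\Theta$ have order at most $p$ and poles in $|z|\le\rho$.*

Take Gaussian noise in (P), and let $\Theta$ contain all stable matrices. Then $L(G)/2$ is, up to an additive constant, the sum of the entropies of the present nodes given their parents. This is the quantity compared in the proofs of [1].

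Setting (S) requires no compactness, smoothness or identifiability. Every stable $H^*$ satisfies its bounds for some $p$ and $\rho$.

### B. Two lemmas

Fix a candidate $G$. Let $X_j$ be the closed span of the nodes that precede $y_j(t)$ in its ordering. The *Wiener matrix* $\hat H$ of $G$ has as its $j$th row the coefficients of the projection of $y_j(t)$ on $X_j$.

**Lemma 1.** *Let the LDIM be faithful to $G^*$. If a candidate $G$ represents its Wiener matrix and $\dim G\le\dim G^*$, then $G$ is equivalent to $G^*$.*

*Proof:* Let $a$ precede a present node $b$, with $a,b$ not adjacent in $G$. Let $Z$ consist of the present predecessors of $b$ other than $a$. Since $G$ represents $\hat H$, the set $Z$ Wiener-separates $a$ from $b$. By (F), they are not adjacent in $G^*$. Hence the skeleton of $G^*$ is contained in that of $G$, and $\dim G\le\dim G^*$ forces equality.

Let $v$ be a present common neighbor of such a pair $a,b$. In $G$, it is a collider exactly when it follows $b$, that is, when $v\notin Z$. By (F), the same holds in $G^*$. The remaining cases agree in both graphs: a past node is never a collider, and a common neighbor of two past nodes always is. ∎

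The second lemma is needed only in (S). Let $K$ be the set of real linear combinations of the rows of $I-H^*$ and $I-H$, for a single $H$ ranging over $\Theta$.

**Lemma 2.** *There is a random variable $\eta=\eta_M$, equal to $0$ in (P) and of order $O_P(M^{-1/2})$ in (S), such that*
$$|\langle f,g\rangle_M-\langle f,g\rangle|\le\eta\,\|f\|\,\|g\|\qquad\text{for all }f,g\in K. \tag{3}$$

*Proof:* Consider (S). Put $s=2n^2p$ and fix $\gamma\in(\rho,1)$. Each $f\in K$ has a common denominator $q=\prod_{m=1}^s(1-a_mz^{-1})$, with $|a_m|\le\rho$, for which $qf$ is a polynomial of degree at most $s$ in $z^{-1}$. By (1), the coefficients of $qf$ are bounded by $2^s\max_k|f_k|\le C\|f\|$. Those of $1/q$ are dominated by those of $(1-\rho z^{-1})^{-s}$, which are $O(\gamma^k)$. Multiplying, $|f_k|\le C\gamma^k\|f\|$ uniformly on $K$.

The difference in (3) is $\sum_{k,l}f_k\Delta_{kl}\,g_l^T$, where
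$$\Delta_{kl}=\frac1M\sum_{t=1}^M\bar y(t-k)\bar y(t-l)^T-\mathbb E\big[y(t-k)y(t-l)^T\big].$$
So (3) holds with $\eta=C\sum_{k,l}\gamma^{k+l}|\Delta_{kl}|$. To get $\mathbb E\eta=O(M^{-1/2})$, it suffices to show that
$$\mathbb E|\Delta_{kl}|\le C\Big(\frac1{\sqrt M}+\frac{k+l}{M}\Big). \tag{4}$$

The second term bounds the bias, since at most $k+l$ summands are lost to the initial conditions. For the variance, write an entry of the sum over $t$ as $(A_1\xi)^T(A_2\xi)$, where $\xi$ lists the standardized noise variables. Each $A_i$ has $M$ rows, and has bounded operator norm because $\Phi_y$ is bounded. Thus $B=A_1^TA_2$ has rank at most $M$ and bounded norm, so $\sum B_{\alpha\beta}^2\le CM$. By independence,
$$\operatorname{Var}(\xi^TB\xi)=\sum_\alpha B_{\alpha\alpha}^2\operatorname{Var}(\xi_\alpha^2)+\sum_{\alpha<\beta}(B_{\alpha\beta}+B_{\beta\alpha})^2\le CM .$$
This proves (4). ∎

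### C. Consistency

In (P) nothing is random, and "with probability tending to one" means "for all large $M$". Parts (a) and (b) below correspond to Theorems 2 and 3 of [1].

**Theorem 1.** *Let an LDIM as in Definition 1 be faithful to its perfect representation $G^*$. In either setting (P) or (S), the following hold.*

*(a) The difference $\max_G BIC(G)-BIC(G^*)$ is zero for all large $M$ in (P), and is $O_P(1/M)$ in (S).*

*(b) With probability tending to one, every candidate not equivalent to $G^*$ scores at least $\lambda/2$ below $G^*$. In particular, every maximizer is equivalent to $G^*$.*

*Proof:* There are finitely many candidates, so fix one, $G$. By Lemma 2, we may assume that $\eta$ is below a small constant, at most $1/4$.

*Step 1: orthogonalize.* Put $U=(I-H^*(\infty))^{-1}(I-H^*)$. The vector $(Uy)(t)$ is an invertible linear function of $e(t)$, so it is orthogonal to the past. Since $U(\infty)=I$, it differs from $y(t)$ by a linear function of the past.

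Apply Gram–Schmidt in $\langle\cdot,\cdot\rangle$, without normalization, to the rows of $U$ in the ordering of $G$. This gives orthogonal nonzero filters $w_j\in K$ with
$$(w_jy)(t)\perp X_j,\qquad y_j(t)-(w_jy)(t)\in X_j .$$
Hence $w_j=r_j(\hat H)$.

The $w_j$ come from the rows of $I-H^*$ through a constant matrix of determinant one. The two families therefore have the same Gram determinant $D$ in $\langle\cdot,\cdot\rangle_M$.

Each family is orthogonal in $\langle\cdot,\cdot\rangle$. By (3), its correlation matrix in $\langle\cdot,\cdot\rangle_M$ has off-diagonal entries $O(\eta)$. That matrix has determinant $1+O(\eta^2)$, since a nontrivial permutation moves at least two indices. Therefore
$$\sum_j\ln\|w_j\|_M^2=\ln D+O(\eta^2),\qquad L(G^*)\le\ln D+O(\eta^2). \tag{5}$$

*Step 2: apply Pythagoras.* Let $G$ represent $H\in\Theta$, and write $r_j(H)=w_j+d_j$. Then $d_j\in K$ is the $j$th row of $\hat H-H$. Thus $(d_jy)(t)\in X_j$ and $\langle w_j,d_j\rangle=0$. By (3),
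$$
\begin{aligned}
\|r_j(H)\|_M^2&\ge\|w_j\|_M^2-2\eta\|w_j\|\|d_j\|+(1-\eta)\|d_j\|^2\\
&\ge\|w_j\|_M^2-4\eta^2\|w_j\|^2+\tfrac12\|d_j\|^2\\
&\ge\|w_j\|_M^2\,(1-6\eta^2)\Big(1+\frac{\|d_j\|^2}{3\|w_j\|^2}\Big).
\end{aligned}
$$
The second line uses $2\alpha\beta\le4\alpha^2+\beta^2/4$. The third uses $\frac34\le\|w_j\|_M^2/\|w_j\|^2\le\frac54$.

If $G$ does not represent $\hat H$, then $\hat H$ has a nonzero coefficient in a position where every $H$ represented by $G$ has a zero. By (1), the corresponding $\|d_j\|$ is bounded below by a positive constant independent of $H$. Taking logarithms, summing over $j$ and using (5), we get
$$L(G)\ge\ln D+\kappa(G)-C\eta^2. \tag{6}$$
Here $\kappa(G)\ge0$ is a constant, which is positive unless $G$ represents $\hat H$.

*Step 3: compare.* By (2), (5) and (6),
$$BIC(G^*)-BIC(G)\ \ge\ \kappa(G)+\lambda\,(\dim G-\dim G^*)-C\eta^2. \tag{7}$$
If $G$ is not equivalent to $G^*$, Lemma 1 gives $\kappa(G)>0$ or $\dim G\ge\dim G^*+1$. Since $\lambda\to0$ and $\eta^2/\lambda\to0$ in probability, the right side exceeds $\lambda/2$ with probability tending to one. This is (b).

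If $G$ is equivalent to $G^*$, the dimensions agree and the right side is at least $-C\eta^2$. Together with (b), this gives (a). ∎

### D. Exact ties

It is also argued in [1] that all graphs in the true class attain the maximum. This needs $\Theta$ to be rich enough. We say that $\Theta$ has *free numerators* if it is a union of families
$$\{H:\ H_{ji}\in\mathbb R+\mathcal L_i\ \text{ for all }i,j\},$$
where each $\mathcal L_i$ is a linear space of strictly proper transfer functions. Examples are the set of all stable matrices, the autoregressions of a given order, and the matrices of bounded degree whose common denominator ranges over a prescribed set.

**Theorem 2.** *Under the hypotheses of Theorem 1, let $\Theta$ have free numerators. Then, with probability tending to one, the maximizers of the BIC score are exactly the candidates equivalent to $G^*$.*

*Proof:* By Theorem 1(b), it suffices to show that equivalent candidates $G,G'$ satisfy $L(G)=L(G')$ whenever $\eta<1$. Since $L$ is an infimum, we may treat each family in the union separately.

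View signals as vectors in $L^2$ in (P), and in $\mathbb R^M$ with the averaged inner product in (S). Attach to each present node its signal, and to $y_i^-$ the closed span of the signals obtained by filtering $y_i$ through $\mathcal L_i$.

The distance from a present node $b$ to the span of a set $S\not\ni b$ of nodes is positive by (1) and (3). Indeed, it is an infimum of $\|f\|_M$ over filters $f\in K$ having a coefficient equal to one.

Project the present signals of $S$ on the orthogonal complement of the past nodes of $S$. Let $F(S)$ be the logarithm of their Gram determinant, or $0$ if there are none. Adding a present node to $S$ multiplies this determinant by the squared distance from that node to the span of $S$. The rows of $H$ are optimized separately in (2), so
$$L(G)=\sum_b\big[F(\mathrm{pa}_G(b)\cup\{b\})-F(\mathrm{pa}_G(b))\big], \tag{8}$$
where $\mathrm{pa}_G(b)$ is the set of parents of $b$. Past nodes contribute zero.

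We show that the sum in (8) is the same for $G$ and $G'$, for every set function $F$. The indicators $S\mapsto\mathbf 1[T\subseteq S]$ form a basis of the set functions, so it suffices to consider one of them. The case $T=\emptyset$ is trivial. Otherwise, as in [13, Theorem 3.2], the sum counts the nodes $b\in T$ with $T\setminus\{b\}\subseteq\mathrm{pa}_G(b)$. It is therefore $1$ if the last node of $T$ is adjacent to all other nodes of $T$, and $0$ if not.

Suppose it is $1$ for $G$. Let $b$ and $b'$ be the last nodes of $T$ for $G$ and $G'$. If $b=b'$, the sum is $1$ for $G'$ too. If $b\ne b'$, then $b\to b'$ in $G'$. For any other $a\in T$, the collider $a\to b\leftarrow b'$ of $G$ is then absent from $G'$, so it must be shielded. Hence $b'$ is adjacent to all other nodes of $T$, and the sum is again $1$. Exchanging $G$ and $G'$ completes the proof. ∎

*Remark.* Let $G$ be equivalent to $G^*$. Theorem 2 in (P), with all stable matrices, forces $\kappa(G)=0$ in (7). So $G$ represents its Wiener matrix $\hat H$. By (5) and (6), $G$ then ties with $G^*$ up to $O(\eta^2)$ in either setting as soon as $\hat H\in\Theta$, even without free numerators.

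## VI. Examples

The following examples explain the form of the results in setting (S). In all of them the noise is standard Gaussian, and faithfulness is immediate.

**Example 1** (Exact optimality needs a condition on $\Theta$). Let $y_1=e_1$ and $y_2=y_1+e_2$. Let $\Theta$ consist of $H^*$ and the constant matrices whose only nonzero entry is $H_{12}$. For $M\ge2$, least squares gives $L=\ln D$ for the equivalent graph $y_2(t)\to y_1(t)$. Almost surely, $e_1$ and $e_2$ have nonzero sample correlation, so $L(G^*)>\ln D$. The $O_P(1/M)$ in Theorem 1(a) therefore cannot be replaced by zero.

**Example 2** (The order bound cannot be dropped). Let $n=1$ and $H^*=0$. A delayed self-loop with $M-1$ free coefficients, and all poles at the origin, almost surely cancels every residual after the first. This lowers $L$ by $\ln M+O_P(1)$ at a cost of only $\lambda$.

**Example 3** (The pole bound cannot be dropped). Let $n=2$ and $H^*=0$, and let $\Theta$ contain all stable matrices with entries of order at most four. We show that the graph with the single edge $y_1^-\to y_2(t)$ beats the empty graph $G^*$ with probability tending to one. The mechanism is the maximum of many nearly independent statistics, as in [9, Proposition 3(c)].

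Put $N=\lfloor M^{0.3}\rfloor$, $a=1-M^{-0.4}$ and $\omega_m=\pi m/(2N+1)$ for $1\le m\le2N$. Let $f^m$ be the strictly proper second-order filter acting on $y_1$ with coefficients
$$\sqrt{2(1-a^2)}\;a^{k-1}\cos\big((k-1)\omega_m\big),\qquad k\ge1 .$$
Summing geometric series gives, uniformly in $m,m'$,
$$\langle f^m,f^{m'}\rangle=\sum_{\pm}\operatorname{Re}\frac{1-a^2}{1-a^2\exp\big(\mathrm i(\omega_m\pm\omega_{m'})\big)}=\delta_{mm'}+O(M^{-0.1}).$$
The sample inner products differ from these by at most $2(1-a^2)\sum_{k,l\ge1}a^{k+l-2}|\Delta_{kl}|$. By (4), this bound has expectation $O(M^{-0.1})$.

Conditionally on $y_1$, the variables
$$\zeta_m=\frac{1}{\sqrt M\,\|f^m\|_M}\sum_{t=1}^M (f^m\bar y)(t)\,y_2(t)$$
are thus standard normal, with correlations that are uniformly $o_P(1)$. By Slepian's inequality [14], the maximum of $N$ jointly Gaussian standard variables with correlations at most $\varepsilon$ stochastically dominates $\sqrt\varepsilon\,g_0+\sqrt{1-\varepsilon}\,\max_{1\le m\le N}g_m$, where the $g_m$ are independent standard normals. So the maxima of $\zeta_m$ over $m\le N$ and over $m>N$ are each at least $(1-o_P(1))\sqrt{2\ln N}$.

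Let $f$ be the sum of the two maximizing filters. It has order at most four, and $\|f\|_M^2=2+o_P(1)$. The mean square of $y_2$ tends to one, so regressing $y_2$ on $f\bar y$ lowers $L$ by at least
$$(4-o_P(1))\,\frac{\ln N}{M}=(1.2-o_P(1))\,\lambda .$$
This exceeds the penalty $\lambda$ with probability tending to one.

## VII. Conclusion

For stable faithful LDIMs without algebraic loops, consistency of the Gaussian BIC score follows from comparing each candidate with the Wiener filters of its own ordering. A candidate that omits one of their coefficients loses a fixed amount of fit. A candidate that omits none is either equivalent to the true graph or pays for an extra edge. Under the noise, order and pole conditions of setting (S), sampling weakens this comparison by only $O_P(1/M)$, which is less than the price of an edge.
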